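\documentclass[a4paper,12pt]{article}

\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}

\title{TU-games with utilities: a short proof of the generalized Huberman theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dornai and Pint\'er showed that the $\bu$-essential coalitions form a characterization set for the $\bu$-prenucleolus of a TU-game with nonempty $\bu$-core. We give a short proof, which needs one elementary lemma and treats all steps of the lexicographic center algorithm alike. Under the same assumption, we also verify that deleting the other non-trivial coalitions from the game leaves the $\bu$-prenucleolus unchanged, even when it is empty or not a singleton.
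\end{abstract}

\section{Introduction}

The (pre)nucleolus \citep{Schmeidler1969} can be computed by the lexicographic center algorithm \citep{MPS1979}, a sequence of optimization problems with one constraint for each coalition. It is therefore useful to know which coalitions can be left out. \citet{Huberman1980} proved that in a game with nonempty core only the essential coalitions are needed. \citet{GGZ1998} and \citet{RP1998} developed the general theory of such characterization sets, and \citet{Solymosi2019} studied them for weighted nucleoli.

\citet{DP2024} consider games with restricted cooperation in which every coalition evaluates its excess by its own utility function. The resulting $\bu$-prenucleolus includes the prenucleolus and its percapita and weighted variants, and it is an instance of the general nucleolus of \citet{MPT1992}. Their main result, Theorem 29, extends Huberman's theorem to this model: if the $\bu$-core is nonempty, then in every step of the algorithm the constraints of the $\bu$-essential coalitions imply the others. Related results for dually-$\bu$-essential coalitions, which we do not treat, are in \citet{DP2025}.

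The difficulty is that a coalition which is not $\bu$-essential is known to be dominated by its parts only at points of the $\bu$-core. A payoff vector that satisfies just the $\bu$-essential constraints is not known in advance to be such a point. The proof in \citet{DP2024}, the only one we have seen, goes through seven lemmata and a proposition. For the first step of the algorithm it projects a hypothetical counterexample onto the $\bu$-least-core, examines the segment to the nearest point, and distinguishes two cases. A second argument, following Huberman, handles the later steps.

In this paper, we prove the same theorem, under the same assumptions, from one lemma. Suppose that a coalition loses payoff when we move from a point of the $\bu$-core in some direction. The lemma gives a $\bu$-essential coalition that also loses, and whose $\bu$-excess at the starting point is at least as large. Hence, on a segment leaving an optimal set of the algorithm, some $\bu$-essential constraint is among the first to be violated, and the theorem follows.

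The ingredients have clear sources. Comparing a non-positive excess with the excesses of the parts is Huberman's idea. Moving along a segment, and noticing that a losing coalition has a losing part, both occur in the proof of Lemma 24 of \citet{DP2024}. Our contribution is to keep track of the loss throughout the splitting, and to split at the point where the segment leaves the optimal set. This removes the projection, the case distinction and the separate treatment of the first step.

Sections \ref{sec:pre} and \ref{sec:lexi} recall the model and the algorithm. Section \ref{sec:ess} contains the whole proof. Section \ref{sec:restr} is a supplement on the game restricted to its $\bu$-essential coalitions, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

The notions below are those of \citet{DP2024}. Let $N$ be a finite set of players, and let $\A\subseteq 2^N$, with $\emptyset,N\in\A$, be the set of feasible coalitions. We assume that $\A^*:=\A\setminus\{\emptyset,N\}$ is nonempty. A \emph{game} is a function $v\colon\A\to\R$ with $v(\emptyset)=0$. For $x\in\R^N$ put $x(S):=\sum_{i\in S}x_i$. The set of preimputations is $I^*(v):=\{x\in\R^N\colon x(N)=v(N)\}$.

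A \emph{utility function} $\bu=(u_S)_{S\in\A^*}$ consists of continuous, strictly increasing functions $u_S\colon\R\to\R$ with a common range. We denote the \emph{$\bu$-excess} of $S\in\A^*$ at $x$ by
\[
f_S(x):=u_S\bigl(v(S)-x(S)\bigr).
\]
Thus $f_S$ is continuous, it is monotone along every segment, and
\begin{equation}\label{eq:mono}
f_S(y)>f_S(x)\iff y(S)<x(S).
\end{equation}

For a nonempty $\cS\subseteq\A^*$, let $\theta_{\cS}(x)$ list the numbers $f_S(x)$, $S\in\cS$, in non-increasing order. The \emph{$\bu$-prenucleolus} $N^*_{\bu}(v)$ is the set of lexicographic minimizers of $\theta_{\A^*}$ over $I^*(v)$. The \emph{$\bu$-core} is
\[
C:=\{x\in I^*(v)\colon f_S(x)\le0\ \ \forall S\in\A^*\}.
\]

We call $v$ \emph{$\bu$-balanced} if $C\neq\emptyset$.\footnote{The original definition is equivalent. It requires either that the common range be negative, in which case $C=I^*(v)$, or that it contain $0$ and the following hold. For $w(S):=v(S)-u_S^{-1}(0)$, $S\in\A^*$, and $w(N):=v(N)$, we have $\sum_S\lambda_Sw(S)\le w(N)$ for all non-negative weights on $\A^*\cup\{N\}$ such that $\sum_{S\ni i}\lambda_S=1$ for every $i\in N$. Here $C$ is the ordinary core of $w$, and by the Bondareva--Shapley theorem for restricted cooperation \citep{Faigle1989} these inequalities hold exactly when it is nonempty. If the range is positive, then $C=\emptyset$.}

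\section{The lexicographic center algorithm}\label{sec:lexi}

Let $X_0:=I^*(v)$. In step $k\ge1$, let
\[
\F_k:=\{S\in\A^*\colon x(S)\text{ is not constant on }X_{k-1}\},
\]
and consider the problem
\begin{equation}\label{eq:step}
\begin{array}{lll}
& t\to\min & \\
\text{s.t.} & f_S(x)\le t, & S\in\F_k\\
& x\in X_{k-1}. &
\end{array}
\end{equation}
If $\F_k=\emptyset$, or if \eqref{eq:step} has no optimal solution, the algorithm stops. Otherwise we say that step $k$ is \emph{defined}, denote the optimum by $t_k$, and put
\[
X_k:=\{x\in X_{k-1}\colon f_S(x)\le t_k\ \ \forall S\in\F_k\}.
\]

Note that $\F_1=\A^*$. \citet{DP2024} write $W_r$ for the set of coalitions whose $\bu$-excess is constant on $X_r$. Since the sets $X_r$ are nested, $\F_k$ is their $\A^*\setminus\bigcup_{r=1}^{k-1}W_r$.

Every $X_k$ is nonempty, and it is convex because each $f_S$ is monotone along segments. The set $X_1$ is the \emph{$\bu$-least-core}. If $v$ is $\bu$-balanced, then $t_1\le0$, so
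\begin{equation}\label{eq:incore}
\emptyset\neq X_k\subseteq X_1\subseteq C
\end{equation}
for every defined step $k$.

\section{The $\bu$-essential coalitions}\label{sec:ess}

For $S\in\A^*$, let $\mathcal{D}_S$ be the set of partitions of $S$ into at least two members of $\A^*$.

\begin{definition}[\citealp{DP2024}]\label{def:ess}
A coalition $S\in\A^*$ is \emph{$\bu$-essential} if $\mathcal{D}_S=\emptyset$, or if some $x\in C$ satisfies
\[
f_S(x)>\max_{\B\in\mathcal{D}_S}\sum_{T\in\B}f_T(x).
\]
We write $\E$ for the set of $\bu$-essential coalitions.
\end{definition}

For a coalition outside $\E$, the definition gives no information outside $C$.

\begin{example}
Let $N=\{1,2,3\}$, $\A=2^N$, $v(N)=3$, $v(S)=0$ for $S\neq N$, and $u_S(t)=|S|t$. Points of $C$ are non-negative, so $f_{\{1,2\}}\le f_{\{1\}}+f_{\{2\}}$ on $C$, and $\{1,2\}\notin\E$. At the preimputation $(-1,-1,5)$, however, the left side is $4$ and the right side is $2$.
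\end{example}

The following lemma is all that we need to know about $\E$.

\begin{lemma}\label{lem:main}
Let $z\in C$, $d\in\R^N$ and $S\in\A^*$ with $d(S)<0$. Then there is $T\in\E$ such that $d(T)<0$ and $f_T(z)\ge f_S(z)$.
\end{lemma}

\begin{proof}
Let $T\in\A^*$ be a smallest coalition satisfying both inequalities; one exists, as $S$ satisfies them. If $T\notin\E$, then $f_T(z)\le\sum_{R\in\B}f_R(z)$ for some $\B\in\mathcal{D}_T$. The terms of the sum are non-positive, so $f_R(z)\ge f_T(z)$ for \emph{every} $R\in\B$. As $\sum_{R\in\B}d(R)=d(T)<0$, we have $d(R)<0$ for \emph{some} $R\in\B$. This $R$ contradicts the choice of $T$.
\end{proof}

We can now prove the generalization of Huberman's theorem.

\begin{theorem}[{\citealp[Theorem 29]{DP2024}}]\label{th:main}
Let $v$ be a $\bu$-balanced game. For every defined step $k\ge1$, the set $X_k$ equals
\[
Y_k:=\{x\in X_{k-1}\colon f_S(x)\le t_k\ \ \forall S\in\E\cap\F_k\}.
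\]
\end{theorem}

\begin{proof}
Clearly $X_k\subseteq Y_k$. Suppose that $y\in Y_k\setminus X_k$, so that $\mathcal{V}:=\{S\in\F_k\colon f_S(y)>t_k\}$ is nonempty. Move along the segment from any point of $X_k$ to $y$. By continuity, there is a first point $z$ at which $f_S(z)=t_k$ for some $S\in\mathcal{V}$. The segment lies in the convex set $X_{k-1}$. The constraints in $\mathcal{V}$ hold at $z$ by its choice, and the other constraints in $\F_k$ hold at both endpoints, hence at $z$. So $z\in X_k\subseteq C$.

Since $f_S(y)>f_S(z)$, we have $y(S)<z(S)$. Lemma \ref{lem:main} with $d=y-z$ gives $T\in\E$ such that $y(T)<z(T)$ and $f_T(z)\ge t_k$. As $y,z\in X_{k-1}$, the first inequality shows that $T\in\F_k$. By \eqref{eq:mono}, $f_T(y)>f_T(z)\ge t_k$, which contradicts $y\in Y_k$.
\end{proof}

In words, the $\bu$-essential coalitions form a characterization set for the $\bu$-prenucleolus of a $\bu$-balanced game.

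\begin{remark}
The proof applies Definition \ref{def:ess} at a single point, which lies in $X_k$. So the equality $X_k=Y_k$ remains true if $C$ is replaced in that definition by the $\bu$-least-core, a variant noted by \citet{DP2024}, or even by $X_k$.
\end{remark}

\begin{remark}
The optimality of $t_k$ was used only through $\emptyset\neq X_k\subseteq C$. Taking $k=1$ and $0$ in place of $t_1$ turns $X_1$ into $C$, so the same proof shows that every $\bu$-balanced game satisfies
\begin{equation}\label{eq:core}
C=\{x\in I^*(v)\colon f_S(x)\le0\ \ \forall S\in\E\}.
\end{equation}
\end{remark}

\section{The restricted game}\label{sec:restr}

The set $Y_k$ is described by $t_k$ and $X_{k-1}$, which were computed from all feasible coalitions. In this section, we check that the coalitions in $\A^*\setminus\E$ can also be deleted at the outset. Let $v_{\E}$ be the restriction of $v$ to $\E\cup\{\emptyset,N\}$, with the same functions $u_S$. The set $\E$ is nonempty, as it contains the minimal members of $\A^*$.

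For $\cS\subseteq\A^*$ and $x\in P\subseteq\R^N$, let
\[
m_{\cS}(x,P):=\max\{f_S(x)\colon S\in\cS,\ y(S)\neq x(S)\text{ for some }y\in P\},
\]
where $\max\emptyset:=-\infty$. Suppose that $x\in C$ and $y(S)\neq x(S)$ for some $S\in\A^*$. Lemma \ref{lem:main}, with $z=x$ and the suitable one of $d=\pm(y-x)$, gives $T\in\E$ with $y(T)\neq x(T)$ and $f_T(x)\ge f_S(x)$. Therefore
\begin{equation}\label{eq:max}
m_{\E}(x,P)=m_{\A^*}(x,P)\qquad\text{for all }x\in P\cap C.
\end{equation}

\begin{proposition}\label{prop:alg}
Let $v$ be a $\bu$-balanced game. If step $k$ is defined for $v$, then it is defined for $v_{\E}$, and it yields the same $t_k$ and $X_k$.
\end{proposition}

\begin{proof}
By induction, the two games have the same $X_{k-1}$. Step $k$ for $v_{\E}$ minimizes $m_{\E}(\cdot,X_{k-1})$ over $X_{k-1}$. By Theorem \ref{th:main}, this function exceeds $t_k$ outside $X_k$. By \eqref{eq:incore} and \eqref{eq:max}, on $X_k$ it equals $m_{\A^*}(\cdot,X_{k-1})$, which is $t_k$ there.
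\end{proof}

Under restricted cooperation some problem \eqref{eq:step} may have no optimal solution, and the $\bu$-prenucleolus may be empty. To cover this case too, we compare the two solutions directly. For $x,y\in I^*(v)$, say that $x$ \emph{improves on} $y$ in $\cS$ if
\[
m_{\cS}(x,\{x,y\})<m_{\cS}(y,\{x,y\}).
\]
The next lemma is a version of the classical description of the nucleolus by objections and counterobjections \citep[see][Chapter 14]{OR1994}.

\begin{lemma}\label{lem:improve}
Let $\emptyset\neq\cS\subseteq\A^*$. If $x$ improves on $y$ in $\cS$, then $\theta_{\cS}(x)$ is lexicographically smaller than $\theta_{\cS}(y)$. Conversely, if $y\in I^*(v)$ is not a lexicographic minimizer of $\theta_{\cS}$ over $I^*(v)$, then some preimputation improves on it in $\cS$.
\end{lemma}

\begin{proof}
For $x,y\in I^*(v)$, put $\Delta:=\{S\in\cS\colon x(S)\neq y(S)\}$ and $\mu:=m_{\cS}(y,\{x,y\})$. If $x$ improves on $y$, then $\theta_{\cS}(x)$ and $\theta_{\cS}(y)$ have the same entries above $\mu$, and the latter has more entries equal to $\mu$. This proves the first claim.

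Now let $\theta_{\cS}(x)$ be lexicographically smaller than $\theta_{\cS}(y)$. Then $\Delta\neq\emptyset$. By the first claim, $y$ does not improve on $x$, so $f_S(x)\le\mu$ for all $S\in\Delta$. The midpoint $z:=(x+y)/2$ satisfies $f_S(z)<\max\{f_S(x),f_S(y)\}\le\mu$ for $S\in\Delta$, and $z(S)\neq y(S)$ holds for $S\in\cS$ exactly when $S\in\Delta$. Hence $z$ improves on $y$.
\end{proof}

\begin{theorem}\label{th:restr}
If $v$ is a $\bu$-balanced game, then $N^*_{\bu}(v)=N^*_{\bu}(v_{\E})$.
\end{theorem}

\begin{proof}
Let $\cS$ be either $\A^*$ or $\E$. By \eqref{eq:core}, a preimputation $x$ lies in $C$ if and only if the first entry of $\theta_{\cS}(x)$ is non-positive. So the lexicographic minimizers of $\theta_{\cS}$ lie in the nonempty set $C$, and so does every preimputation that improves on a point of $C$ in $\cS$. By Lemma \ref{lem:improve}, the minimizers are therefore exactly the points of $C$ on which no point of $C$ improves in $\cS$. By \eqref{eq:max}, this condition is the same for $\cS=\A^*$ and $\cS=\E$.
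\end{proof}

\section{Conclusion}\label{sec:concl}

We have derived the theorem of \citet{DP2024} from one observation: at a point of the $\bu$-core, the largest $\bu$-excess among the coalitions that lose in a given direction is attained by a $\bu$-essential coalition. The same observation shows that a game with nonempty $\bu$-core and its restriction to the $\bu$-essential coalitions have the same $\bu$-core and the same $\bu$-prenucleolus.

\begin{thebibliography}{99}

\bibitem[Dornai and Pint\'er(2024)]{DP2024}
Dornai Zs, Pint\'er M (2024) TU-games with utilities: the prenucleolus and its characterization set. arXiv:2407.15372. Statement numbers refer to the version of July 2024.

\bibitem[Dornai and Pint\'er(2025)]{DP2025}
Dornai Zs, Pint\'er M (2025) Characterizations of the $\bu$-prenucleolus by dually-$\bu$-essential coalitions. Annals of Operations Research 349:1575--1607.

\bibitem[Faigle(1989)]{Faigle1989}
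Faigle U (1989) Cores of games with restricted cooperation. Zeitschrift f\"ur Operations Research 33:405--422.

\bibitem[Granot et~al.(1998)]{GGZ1998}
Granot D, Granot F, Zhu WR (1998) Characterization sets for the nucleolus. International Journal of Game Theory 27:359--374.

\bibitem[Huberman(1980)]{Huberman1980}
Huberman G (1980) The nucleolus and the essential coalitions. In: Analysis and Optimization of Systems, Lecture Notes in Control and Information Sciences 28, Springer, pp 416--422.

\bibitem[Maschler et~al.(1979)]{MPS1979}
Maschler M, Peleg B, Shapley LS (1979) Geometric properties of the kernel, nucleolus, and related solution concepts. Mathematics of Operations Research 4:303--338.

\bibitem[Maschler et~al.(1992)]{MPT1992}
Maschler M, Potters JAM, Tijs SH (1992) The general nucleolus and the reduced game property. International Journal of Game Theory 21:85--106.

\bibitem[Osborne and Rubinstein(1994)]{OR1994}
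Osborne MJ, Rubinstein A (1994) A Course in Game Theory. MIT Press.

\bibitem[Reijnierse and Potters(1998)]{RP1998}
Reijnierse H, Potters J (1998) The $\mathcal{B}$-nucleolus of TU-games. Games and Economic Behavior 24:77--96.

\bibitem[Schmeidler(1969)]{Schmeidler1969}
Schmeidler D (1969) The nucleolus of a characteristic function game. SIAM Journal on Applied Mathematics 17:1163--1170.

\bibitem[Solymosi(2019)]{Solymosi2019}
Solymosi T (2019) Weighted nucleoli and dually essential coalitions. International Journal of Game Theory 48:1087--1109.

\end{thebibliography}

\end{document}
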